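# A Capacity Theorem for Learning from Noisy Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, with its leading constant, the number of examples needed to learn a finite class $H$ when the labels suffer classification noise and the instances follow an unknown Markov chain. If the chain and its time reversal have contraction coefficient at most $\lambda$, the worst-case sample size is $(1+o(1))\ln|H|/(2\epsilon C_\lambda)$ as $\epsilon\to0$ and $|H|\to\infty$. Here $C_\lambda$ is the Shannon capacity, per time step, of a binary symmetric channel whose input is repeated a geometric number of times. We also find the leading constant for the minimum disagreement rule. It exceeds the optimum by a factor between $2\ln2$ and $2$.

**Keywords:** PAC learning, classification noise, Markov chain, channel capacity, minimax sample size.

## 1. Introduction

In Valiant's probably approximately correct (PAC) model [18], a learner sees instances from a set $X$, labelled by an unknown target $t$ in a class $H$. With probability $1-\delta$ it must return a classifier of error at most $\epsilon$. Angluin and Laird [2] allowed each label to be reversed independently, at an unknown rate $\eta\le\eta_b<1/2$. Aldous and Vazirani [1] and Gamarnik [7] allowed the instances to follow a Markov chain.

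Chinthalapati [5, Theorem 3.1] combined the two models. For a finite chain $P$ with stationary distribution $\pi$ and

$$|P^j(x,x')-\pi(x')|\le\beta e^{-\psi j},\tag{1}$$

that theorem says that $nl$ examples suffice, where

$$l\ge\frac{2}{\epsilon^2(1-2\eta_b)^2}\ln\frac{4|H|}{\delta},\qquad n\ge\frac1\psi\ln\frac{2l|X|\beta}{\delta}.\tag{2}$$

Better rates are known in neighbouring settings. For independent instances, Laird [12] reduced $1/\epsilon^2$ to $1/\epsilon$, Gentile and Helmbold [8] gave information-theoretic lower bounds, and Massart and Nédélec [16] obtained minimax bounds for VC classes under bounded noise. For the square loss, Ziemann et al. [21] confined the cost of dependence to an additive term. Chen, Liang and Wang [4] recently settled the order of agnostic learning under Dobrushin's single-site condition, with sharp constants when $\ln(1/\delta)$ dominates the dimension. For classification noise, their Corollary 1.4 gives a fast rate with an unspecified constant, in which the costs of noise and dependence multiply. None of these results gives the leading constant in the model of [5].

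We find this constant. Let $I_k$ be the mutual information between a fair bit and $k$ independent copies of it, each reversed with probability $\eta_b$, and put

$$C_\lambda=(1-\lambda)^2\sum_{k\ge1}\lambda^{k-1}I_k.\tag{3}$$

Our main result, Theorem 3.3, concerns chains that contract total variation by a factor $\lambda$ in both directions of time. It states that the optimal worst-case sample size, over all learners, is

$$(1+o(1))\,\frac{\ln|H|}{2\epsilon C_\lambda}.$$

The learner attaining it knows neither the chain, nor $\pi$, nor $\eta$. The lower bound holds even if all three are known. Section 4 adds a non-asymptotic replacement for (2), valid for every chain satisfying (1), and shows that minimising disagreements cannot attain the optimal constant.

The learner builds on three classical ideas: charging errors to information gained [10], predicting at random from weights on $H$ [3, 19], and validating the hypotheses of an online learner [15]. The new difficulty is that informative instances arrive in clusters. The members of a cluster can be distinct, their labels can be related in any way, and the unknown chain can depend on the target. Section 2 constructs an update that, for every target, makes as much progress per unit of error on any cluster as is possible on repetitions of one fair bit.

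## 2. Boolean-valued learning from a block of noisy examples

The set $X$ is finite, $H\subseteq\{-1,1\}^X$, $t\in H$, and $\eta_b\in(0,1/2)$ is known. Logarithms are natural. Write

$$\theta=\frac{\eta_b}{1-\eta_b},\qquad \rho=2\sqrt{\eta_b(1-\eta_b)}.$$

A *noisy copy* of a sign is that sign reversed independently with probability $\eta_b$. Let $I_k(u)$ be the mutual information between a random sign of mean $u$ and $k$ noisy copies of it. Thus

$$I_k=I_k(0)=\ln2-\sum_{i=0}^k\binom ki\eta_b^i(1-\eta_b)^{k-i}\ln(1+\theta^{k-2i}).$$

We write $\mathrm{Ent}$ for entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(u\|v)$ for the relative entropy between signs of means $u$ and $v$. Let

$$\phi(u)=\mathrm{kl}(u\|0)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad\phi(1)=\ln2.$$

For $u,z\in[-1,1]$,

$$\phi(zu)\le z^2\phi(u),\qquad \bigl(1-\sqrt{1-z^2}\bigr)\ln2\le\phi(z)\le1-\sqrt{1-z^2}.\tag{4}$$

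The first inequality follows from the series, and the last from $\phi''(z)=(1-z^2)^{-1}\le(1-z^2)^{-3/2}$. For the middle one, the difference of the two sides vanishes at $0$ and $1$, has zero derivative at $0$, and is first convex and then concave on $[0,1]$.

**Lemma 2.1.** *For each $k\ge1$ there is a random variable $\mu\in[-1,1]$ such that $I_k(u)=E[\phi(\mu)-\phi(u\mu)]$ for all $u$. Moreover*

$$(1-\rho^k)\ln2\le I_k\le1-\rho^k,$$

*and $I_k/k$ is nonincreasing in $k$.*

**Proof:** Let $Q_\pm$ be the laws of $k$ noisy copies of $\pm1$. Put $\bar Q=(Q_++Q_-)/2$ and $\mu=(Q_+-Q_-)/(Q_++Q_-)$. Under $\bar Q$, the variable $\mu$ is symmetric. An input of mean $u$ has output law $(1+u\mu)\bar Q$, whose relative entropy from $\bar Q$ is $E\phi(u\mu)$. The mutual information is $\mathrm{KL}(Q_\pm\|\bar Q)=E\phi(\mu)$ minus this quantity.

Since $E\sqrt{1-\mu^2}=\sum\sqrt{Q_+Q_-}=\rho^k$, the bounds follow from (4). Finally, for noisy copies $V_1,V_2,\ldots$ of a fair sign, $I_k-I_{k-1}$ is $\mathrm{Ent}(V_k\mid V_{<k})$ minus a constant. This is nonincreasing by exchangeability, and $I_0=0$. ■

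The next lemma says that repetition is the least informative way to use the channel. Related lower bounds for linear codes appear in [6].

**Lemma 2.2.** *Let $B_1,\ldots,B_k$ be arbitrarily dependent signs with means $u_1,\ldots,u_k$, and let $Y_i$ be a noisy copy of $B_i$. Then*

$$I(B;Y)\ge\frac1k\sum_{i=1}^kI_k(u_i).$$

**Proof:** We first show that

$$I(B;Y_j\mid Y_{<j})\ge I_j(u_j)-I_{j-1}(u_j).\tag{5}$$

This is trivial if $B_j$ is constant. Otherwise let $V_1,\ldots,V_{j-1}$ be fresh noisy copies of $B_j$. Independently of everything else, draw $B^+$ and $B^-$ from the laws of $B_{<j}$ given $B_j=1$ and given $B_j=-1$. For $i<j$, let $\tilde Y_i$ be a fresh noisy copy of $B_i^+$ if $B_i^+=B_i^-$, and let $\tilde Y_i=B_i^+V_i$ otherwise.

Given $B_j=\pm1$, the vector $\tilde Y$ is a coordinatewise noisy copy of $B^\pm$, independent of $Y_j$. So $(\tilde Y,Y_j)$ has the law of $(Y_{<j},Y_j)$. As $\tilde Y$ is a randomised function of $V$,

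$$\mathrm{Ent}(Y_j\mid Y_{<j})\ge\mathrm{Ent}(Y_j\mid V).$$

Subtracting the entropy of one noise bit gives (5). Sum (5) over $j$, and average over the $k$ cyclic orders of the coordinates. ■

Define

$$f(v)=\max\Bigl\{-1,\min\Bigl\{1,\frac{\operatorname{artanh}v}{\ln2}\Bigr\}\Bigr\}.$$

Thus $f(v)=\operatorname{sign}v$ for $3/5\le|v|\le1$. This one prediction rule suits clusters of every size.

**Lemma 2.3.** *For all $k\ge1$, $|u|\le1$ and $|v|<1$,*

$$\mathrm{kl}(u\|v)+I_k(u)\ge I_k\cdot(1-uf(v)).$$

**Proof:** Let $\alpha=\operatorname{artanh}v$. For every $z\in[-1,1]$ we have $\mathrm{kl}(z\|v)=\phi(z)-z\alpha+\ln\cosh\alpha\ge0$. Take $\mu$ from Lemma 2.1 and put $\nu=1-\phi(\mu)/\ln2$. By (4), $\mu^2+\nu^2\le1$. Hence

$$\begin{aligned}
\mathrm{kl}(u\|v)+I_k(u)-I_k\cdot\Bigl(1-\frac{u\alpha}{\ln2}\Bigr)
&=E[\phi(u)-\phi(u\mu)-\nu u\alpha+\ln\cosh\alpha]\\
&\ge E[\phi(u)-\phi(u\mu)-\phi(u\nu)]\\
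&\ge\phi(u)\,E[1-\mu^2-\nu^2]\ \ge\ 0.
\end{aligned}$$

This proves the lemma when $|\alpha|\le\ln2$. By symmetry it remains to treat $\alpha>\ln2$, where $f(v)=1$. If $u\le0$, then $1-u\le1-u\alpha/\ln2$ and the display applies. If $u>0$, Lemma 2.1 and (4) give $I_k(u)\ge(1-u^2)I_k\ge(1-u)I_k$. ■

For a positive probability vector $w$ on $H$ and a threshold $p_0\in(0,1/5]$, put

$$v_w(x)=\sum_hw(h)h(x),\qquad f_w(x)=f(v_w(x)),\qquad U_w=\{x:|v_w(x)|\le1-2p_0\}.$$

So $U_w$ consists of the instances on which both labels have weight at least $p_0$. Given a block $x_1,\ldots,x_m$, let $S=\{i:x_i\in U_w\}$ and $N=|S|$. Set

$$\omega_i=\begin{cases}I_N/N,&i\in S,\\ I_1,&i\notin S,\end{cases}\qquad a_i(h)=1-h(x_i)f_w(x_i)\in[0,2].$$

**Lemma 2.4.** *Fix $m\ge1$ and $\gamma\in(0,1)$. There are $p_0\in(0,1/5]$ and $c_0,\zeta,s_0\in(0,1]$, depending only on $m,\gamma,\eta_b$, and a rule that computes a positive probability vector $w^+$ from $w$ and a labelled block, with the following property. For every $w$, every fixed block, every target $t\in H$, every noise rate $\eta\in[\eta_b-\zeta,\eta_b]$ and every $s\in(0,s_0]$,*

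$$E\Bigl[\Bigl(\frac{w(t)}{w^+(t)}\Bigr)^s\Bigr]\le e^{-sR},\qquad R=c_0\,1\{N\ge1\}+(1-\gamma)^2\sum_{i=1}^m\omega_ia_i(t).\tag{6}$$

**Proof:** *Step 1: constants.* Put $z=1-2\eta_b$ and $G=z\ln(1/\theta)$. Then $G\ge2z^2>2\phi(z)=2I_1$, so $\Delta=(G-2I_1)/2$ is positive. Define $\Lambda$ by

$$\ln\Lambda=\eta_b^{-m}(2+\ln(1/\gamma)),$$

and choose $p_0\le1/5$ with $mp_0\Lambda\theta^{-m}\le\Delta$. Let

$$c=\min\{\mathrm{kl}(u\|v)+I_1(u):|u|\le1,\ |v|\le1-2p_0\}.$$

The function being minimised is continuous and positive, so $0<c\le\ln2$. Put $c_0=\gamma(1-\gamma)c/2$. Choose positive $\zeta\le\eta_b$ and $s_0\le1$ so that, for $0<s\le s_0$,

$$2m\zeta\ln\Lambda+\frac s2(\ln\Lambda)^2\le c_0,\qquad(1-\eta_b)\theta^s+\eta_b\theta^{-s}\le e^{-s(G-\Delta)}.\tag{7}$$

The second condition can be met because its left side is $1-sG+O(s^2)$.

*Step 2: the labels in $S$.* We construct a factor $L(h,y_S)$ by which to multiply $w(h)$. If $N=0$, take $L=1$. Otherwise let

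$$F(h)=(1-\gamma)\frac{I_N}{N}\sum_{i\in S}a_i(h)+\gamma c\ \in[0,2].$$

Let $E_h$ denote expectation when $y_S$ consists of noisy copies of $(h(x_i))_{i\in S}$. Suppose $h$ is drawn from any probability vector $w'$, and let $u_i$ be the mean of $h(x_i)$. Data processing, Lemmas 2.2 and 2.3, and $I_N(u)\ge I_1(u)$ give

$$\mathrm{KL}(w'\|w)+I(h;y_S)\ge\frac1N\sum_{i\in S}\bigl[\mathrm{kl}(u_i\|v_w(x_i))+I_N(u_i)\bigr]\ge\sum_hw'(h)F(h).\tag{8}$$

For a conditional distribution $Q(h\mid y_S)$, put $L_Q=\gamma+(1-\gamma)Q(h\mid y_S)/w(h)$ and

$$\Phi(Q,w')=\sum_hw'(h)\bigl[E_h\ln L_Q(h,y_S)-(1-\gamma)F(h)\bigr].$$

By concavity, $\ln L_Q\ge(1-\gamma)\ln(Q/w)$. If $Q$ is the posterior under $w'$, the mean of $\ln(Q/w)$ is the left side of (8). Thus $\max_Q\Phi(Q,w')\ge0$ for every $w'$.

The function $\Phi$ is continuous, concave in $Q$ and linear in $w'$, on compact convex sets. By the minimax theorem [17], a single $Q$ satisfies $E_h\ln L_Q\ge(1-\gamma)F(h)$ for all $h$. For this $Q$, put $L=\min\{L_Q,\Lambda\}$. Then

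$$\sum_hw(h)L(h,y_S)\le1,\qquad|\ln L|\le\ln\Lambda,\qquad E_h\ln L\ge(1-\gamma)F(h).$$

To check the last inequality, suppose that truncation affects $h$ at some $y_S$. That label vector has probability at least $\eta_b^m$, so $E_h\ln L\ge\eta_b^m\ln\Lambda+\ln\gamma=2$.

Changing the noise rate from $\eta_b$ to $\eta$ moves the law of $y_S$ by at most $m\zeta$ in total variation. It therefore changes $E\ln L(t,y_S)$ by at most $2m\zeta\ln\Lambda$. Hoeffding's lemma [11] gives $\ln EL^{-s}\le-sE\ln L+s^2(\ln\Lambda)^2/2$. By (7),

$$E\,L(t,y_S)^{-s}\le\exp\Bigl(-s\Bigl[c_01\{N\ge1\}+(1-\gamma)^2\sum_{i\in S}\omega_ia_i(t)\Bigr]\Bigr).\tag{9}$$

This also holds when $N=0$.

*Step 3: the remaining labels.* Define

$$w^+(h)\ \propto\ w(h)L(h,y_S)\prod_{i\notin S}\theta^{1\{h(x_i)\ne y_i\}}.$$

With $Z_i=\theta^{t(x_i)y_i}$, we have $w(t)/w^+(t)=W/L(t,y_S)$, where

$$W=\sum_hw(h)L(h,y_S)\prod_{i\notin S:\ h(x_i)\ne t(x_i)}Z_i.$$

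The $Z_i$ with $i\notin S$ are independent of each other and of $y_S$. Since $\eta\le\eta_b$, they satisfy $EZ_i\le1$ and, by (7), $EZ_i^s\le e^{-s(G-\Delta)}$.

Let $D$ be the set of $i\notin S$ at which $t$ disagrees with the $w$-majority. For $i\notin S$, $a_i(t)=2\cdot1\{i\in D\}$. If $D$ is empty, Jensen's inequality gives $E[W^s\mid y_S]\le1$.

Suppose $D$ is not empty. The hypotheses that leave the majority at some position outside $S$ have total $wL$-mass at most $mp_0\Lambda$. Their products in $W$ are at most $\theta^{-m}\prod_{i\in D}Z_i$. For all other hypotheses the product equals $\prod_{i\in D}Z_i$. Hence $W\le(1+\Delta)\prod_{i\in D}Z_i$, and

$$E[W^s\mid y_S]\le e^{s\Delta-s|D|(G-\Delta)}\le e^{-2sI_1|D|}.$$

In both cases $E[W^s\mid y_S]\le\exp(-s\sum_{i\notin S}\omega_ia_i(t))$. Together with (9), this proves (6). ■

## 3. Optimal PAC learning from noisy examples along a Markov chain

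Let $x_0,x_1,\ldots$ be an irreducible aperiodic chain on $X$, with transition matrix $P$, stationary distribution $\pi$ and arbitrary initial distribution. The learner receives $(x_i,y_i)$ for $1\le i\le T$. The label $y_i$ is $t(x_i)$ reversed with probability $\eta\le\eta_b$, independently of everything else. The output is a function $g:X\to\{-1,1\}$, not necessarily in $H$, and its error is $er_\pi(g)=\pi\{g\ne t\}$.

Write $P^*(x,x')=\pi(x')P(x',x)/\pi(x)$ for the time reversal, $\Pi$ for the matrix whose rows all equal $\pi$, and

$$d_P(j)=\max_{x,x'}\|P^j(x,\cdot)-P^j(x',\cdot)\|_{TV}.$$

A *profile* is a nonincreasing sequence $\sigma$ with $\sigma(0)=1$ and $\sigma(j)\to0$. The chain *has profile* $\sigma$ if $d_P(j),d_{P^*}(j)\le\sigma(j)$ for all $j$. Every irreducible aperiodic finite chain has some profile. Let $J,J'$ be independent nonnegative integer variables with $\Pr(J\ge j)=\Pr(J'\ge j)=\sigma(j)$, and put

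$$C_\sigma=E\Bigl[\frac{I_{1+J+J'}}{1+J+J'}\Bigr]\in(0,I_1].$$

For $\lambda\in[0,1)$, let $\mathcal M_\lambda$ be the class of chains whose contraction coefficients $d_P(1)$ and $d_{P^*}(1)$ are at most $\lambda$. It contains all reversible chains with $d_P(1)\le\lambda$, and all chains with $P\ge(1-\lambda)\Pi$. By submultiplicativity, its members have profile $\sigma(j)=\lambda^j$, and so satisfy (1) with $\beta=1$ and $e^{-\psi}=\lambda$. For this profile, $\Pr(1+J+J'=k)=k(1-\lambda)^2\lambda^{k-1}$. Hence $C_\sigma$ is the constant $C_\lambda$ of (3).

Fix a profile $\sigma$ and $\gamma\in(0,1/2]$. Choose an even $b$ with $\sigma(b/2)\le\gamma/4$, and then $m$ with $m/(m+b)\ge1-\gamma$. Take the constants of Lemma 2.4 for this $m$ and $\gamma$. For a chain with profile $\sigma$, the usual Cauchy–Schwarz argument for separation distance (see [14]) gives, with $j=b/2$,

$$\frac{P^b(x,x')}{\pi(x')}=\sum_z\frac{P^j(x,z)P^{*j}(x',z)}{\pi(z)}\ge\Bigl(\sum_z\min\{P^j(x,z),P^{*j}(x',z)\}\Bigr)^2\ge(1-2\sigma(j))^2\ge1-\gamma.\tag{10}$$

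Let $e(w)=\frac12\sum_x\pi(x)(1-t(x)f_w(x))$. This is the error of predicting $1$ with probability $(1+f_w(x))/2$.

**Lemma 3.1.** *There is $e_*>0$, depending only on $\sigma,\gamma,\eta_b$, such that for every $w$ and a stationary block $x_1,\ldots,x_m$ of any chain with profile $\sigma$, the quantity $R$ in (6) satisfies*

$$ER\ge2(1-\gamma)^3mC_\sigma\min\{e(w),e_*\}.$$

**Proof:** Put $u_0=\gamma C_\sigma/(2m)$ and $e_*=c_0u_0/(2mC_\sigma)$. If $\pi(U_w)>u_0$, then $ER\ge c_0u_0$, which is enough.

Suppose $\pi(U_w)\le u_0$, and condition on $x_i=x\in U_w$. Then $N=1+N^++N^-$, where $N^+$ and $N^-$ count the later and earlier visits to $U_w$ within the block. These counts are conditionally independent. The event $N^+\ge j$ requires a visit at time $i+j$ or later, so

$$\Pr(N^+\ge j\mid x_i=x)\le\sigma(j)+mu_0.$$

The same argument applied to $P^*$ bounds the tail of $N^-$.

If $q$ is nonincreasing with values in $[0,1]$, then $Eq(N^+)=q(0)-\sum_{j\ge1}(q(j-1)-q(j))\Pr(N^+\ge j)$. Hence $Eq(N^+)\ge Eq(J)-mu_0$, and likewise for $N^-$. Applying this to each count in turn, and using that $I_k/k$ is nonincreasing, we obtain

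$$E[\omega_i\mid x_i=x]\ge C_\sigma-2mu_0=(1-\gamma)C_\sigma.$$

For $x\notin U_w$ we have $\omega_i=I_1\ge C_\sigma$. Multiply by $\pi(x)(1-t(x)f_w(x))\ge0$, and sum over $x$ and $i$. ■

We shall also have to choose among a few candidates. The proof uses the operator method for Chernoff bounds, as in [9].

**Lemma 3.2.** *Suppose a fixed list of $k$ classifiers contains $g_*$ with $er_\pi(g_*)\le(1-\gamma)\epsilon$. From any initial state, $O(\epsilon^{-1}\ln(2k/\delta))$ examples suffice to select a member of error at most $\epsilon$ with probability at least $1-\delta$. The implied constant depends only on $\sigma,\gamma,\eta_b$.*

**Proof:** By (10), $P^b=(\Pi+P')/2$ for a stochastic matrix $P'$ preserving $\pi$. After $b\lceil\log_2(2/\delta)\rceil$ steps, we may therefore treat the chain as stationary at a cost of $\delta/2$ in probability. Take $l$ further examples, spaced $b$ apart, and select a candidate with the fewest disagreements on them.

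Fix a candidate $g$ with error $r>\epsilon$. Put $\chi=\gamma(1-2\eta_b)$, $\alpha=\chi/40$ and $\xi=1\{g(x)\ne y\}-1\{g_*(x)\ne y\}$. For a stationary example, $E\xi\ge\chi r$ and $E\xi^2=\pi\{g\ne g_*\}\le2r$. So $q(x)=E[e^{-\alpha\xi}\mid x]$ satisfies

$$q^2\le2,\qquad E_\pi q^2\le1-2\alpha\chi r+8\alpha^2r,\qquad E_\pi(q^2-1)^2\le32\alpha^2r.$$

Write a function in $L^2(\pi)$ as $a+v$, with $a$ constant and $E_\pi v=0$. Then $z=P^bv$ has mean zero and $\|z\|\le\|v\|/2$. Hence

$$\begin{aligned}
\|q\cdot(a+z)\|^2&=a^2E_\pi q^2+2aE_\pi[(q^2-1)z]+E_\pi[q^2z^2]\\
&\le a^2\bigl(E_\pi q^2+E_\pi(q^2-1)^2\bigr)+3\|z\|^2\\
&\le(1-\chi^2r/40)\,\|a+v\|^2.
\end{aligned}$$

By Markov's inequality, the probability that $g$ does at least as well as $g_*$ is at most

$$\langle1,(\operatorname{diag}(q)P^b)^l1\rangle_\pi\le e^{-l\chi^2\epsilon/80}.$$

Take $l=\lceil80\chi^{-2}\epsilon^{-1}\ln(2k/\delta)\rceil$ and apply a union bound. ■

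**Theorem 3.1.** *For every profile $\sigma$, every $\eta_b\in(0,1/2)$ and every $\gamma'>0$, there are $\epsilon_0>0$ and $A<\infty$ with the following property. For all finite $X$ and $H$, all $\epsilon\le\epsilon_0$ and all $\delta\in(0,1)$, there is a learner whose output satisfies $er_\pi(g)\le\epsilon$ with probability at least $1-\delta$ whenever*

$$T\ge(1+\gamma')\frac{\ln|H|}{2\epsilon C_\sigma}+\frac A\epsilon\ln\frac2\delta.$$

*The same learner works for every chain with profile $\sigma$, every initial distribution, every $t\in H$ and every $\eta\le\eta_b$.*

**Proof:** Choose $\gamma\le1/2$ with $(1-\gamma)^{-8}\le1+\gamma'$. Put

$$\epsilon_0=e_*,\qquad s=\min\Bigl\{s_0,\frac{\gamma}{2m+1}\Bigr\},\qquad\kappa=2(1-\gamma)^5mC_\sigma,\qquad n=\Bigl\lceil\frac{\ln|H|+s^{-1}\ln(3/\delta)}{\kappa(1-\gamma)^2\epsilon}\Bigr\rceil.$$

*Step 1: updating.* Assume for now that $\eta\in[\eta_b-\zeta,\eta_b]$. Start from the uniform vector $w_1$. In round $r=1,\ldots,n$, discard $b-1$ examples and apply Lemma 2.4 to the next $m$, obtaining $w_{r+1}$.

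By (10), the law of the block given the earlier rounds is at least $1-\gamma$ times the stationary law. Also $0\le sR\le\gamma$, so $e^{-sR}\le1-(1-\gamma)sR$. With $e_r=\min\{e(w_r),e_*\}$, Lemmas 2.4 and 3.1 give

$$E\Bigl[\Bigl(\frac{w_r(t)}{w_{r+1}(t)}\Bigr)^s\Bigm|\text{earlier rounds}\Bigr]\le e^{-s\kappa e_r}.$$

Thus $w_{r+1}(t)^{-s}\exp(s\kappa\sum_{j\le r}e_j)$ is a nonnegative supermartingale with initial value $|H|^s$. Since $w_{n+1}(t)\le1$, Markov's inequality shows that with probability at least $1-\delta/3$,

$$\frac1n\sum_{r=1}^ne_r\le\frac{\ln|H|+s^{-1}\ln(3/\delta)}{\kappa n}\le(1-\gamma)^2\epsilon.\tag{11}$$

*Step 2: rounding.* Draw $r$ uniformly from $\{1,\ldots,n\}$ and $z$ uniformly from $[-1,1]$, and let $g=\operatorname{sign}(f_{w_r}-z)$. Given the data and $r$, the mean error of $g$ is $e(w_r)$. On the event (11), Jensen's inequality gives

$$E\min\{er_\pi(g),e_*\}\le(1-\gamma)^2\epsilon.$$

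As $\epsilon\le e_*$, Markov's inequality shows that $er_\pi(g)\le(1-\gamma)\epsilon$ with probability at least $\gamma$. Among $\lceil\gamma^{-1}\ln(3/\delta)\rceil$ independent draws, at least one has this property with probability at least $1-\delta/3$.

*Step 3: unknown noise and selection.* For each multiple $\xi$ of $\zeta$ in $[0,1/2]$, reverse the training labels independently with probability $\xi$ and run Steps 1 and 2. All these runs use the same examples. The resulting noise rate is $\eta+\xi(1-2\eta)$, which lies in $[\eta_b-\zeta,\eta_b]$ for at least one $\xi$.

Pool the $O(\ln(2/\delta))$ candidates. Apply Lemma 3.2 to the rest of the trajectory, with failure probability $\delta/3$. The total failure probability is at most $\delta$, and the number of examples used is at most

$$n(m+b)+O\Bigl(\frac1\epsilon\ln\frac2\delta\Bigr)\le(1-\gamma)^{-8}\frac{\ln|H|}{2\epsilon C_\sigma}+O\Bigl(\frac1\epsilon\ln\frac2\delta\Bigr).\qquad■$$

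For the converse we use the *sticky chain* $P=\lambda I+(1-\lambda)\Pi$, started from $\pi$. León and Perron [13] showed that such chains are extremal for Hoeffding bounds. The sticky chain is reversible and belongs to $\mathcal M_\lambda$. Its trajectory consists of independent *runs*, each repeating one draw from $\pi$ a number $K$ of times, where $\Pr(K=k)=(1-\lambda)\lambda^{k-1}$. Note that $C_\lambda=(1-\lambda)EI_K$. The proof below follows the strong converse method of channel coding [20].

**Theorem 3.2.** *Fix $\lambda$, $\eta_b$ and $\gamma\in(0,1/2)$. There is $M_0$ such that, for all $M\ge M_0$ and $\epsilon\le1/4$, there are a class with $M/2<|H|\le M$ and a sticky chain with the following property. If $\eta=\eta_b$ and*

$$T\le(1-\gamma)^3\frac{\ln|H|}{2\epsilon C_\lambda},$$

*then every learner, even one that knows the chain, has a target for which $\Pr(er_\pi(g)\le\epsilon)\le\gamma$.*

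**Proof:** Let $X=\mathbb F_2^d$ with $d=\lfloor\log_2M\rfloor$, and let $H$ be the $2^d$ parity functions. Put $\alpha=2\epsilon/(1-\gamma)\le1$. With probability $\alpha$, a draw from $\pi$ is *active* and uniform on $X$. Otherwise it equals $0$, where all parities agree.

If $er_\pi(g)\le\epsilon$, then $g$ has correlation at least $\gamma$ with $t$ under the uniform distribution. By Parseval's identity, a given $g$ is therefore successful for at most $\gamma^{-2}$ targets.

We may take $T$ to be the largest integer allowed. Reveal to the learner the first $n=\lceil(1-\lambda)T/(1-\gamma)\rceil$ complete runs, and which of them are active. By Chebyshev's inequality, they cover the first $T$ examples with probability $1-o(1)$. Here and below, the estimates are as $M\to\infty$ and are uniform in $\epsilon$.

Let $\mathbb P_t$ be the law of these data. Define a law $\mathbb Q$, not depending on $t$, by replacing the clean label of each active run with an independent fair sign. Under $\mathbb P_t$, the variable $\ln(d\mathbb P_t/d\mathbb Q)$ is a sum of $n$ independent terms.

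An inactive run contributes $0$. An active run of length $k$ contributes a variable $\ell$ with mean $I_k$, with $\ell\le\ln2$ and $Ee^{-\ell}=1$. Since $\ell^2\le1+e^{-\ell}$, we have $E\ell^2\le2$. The sum thus has mean

$$n\alpha EI_K\le(1-\gamma)\ln|H|+1$$

and variance at most $2n\alpha=O(\ln|H|)$. It exceeds $(1-\gamma/2)\ln|H|$ with probability $o(1)$. The success probability, averaged over $t$, is therefore at most

$$o(1)+\frac{|H|^{1-\gamma/2}}{|H|}\sum_t\mathbb Q(g\text{ is successful for }t)\le o(1)+\gamma^{-2}|H|^{-\gamma/2}=o(1).\qquad■$$

Let $T^*(M,\epsilon,\delta)$ be the least $T$ such that every class with $|H|\le M$, on any finite $X$, has a learner attaining error at most $\epsilon$ with probability at least $1-\delta$ from $T$ examples. The guarantee must hold for all chains in $\mathcal M_\lambda$, all initial distributions, all targets and all $\eta\le\eta_b$.

**Theorem 3.3 (Capacity theorem).** *Fix $\lambda\in[0,1)$ and $\eta_b\in(0,1/2)$. Let $M\to\infty$ and $\epsilon\to0$ at any relative speed, with $\delta\le1/2$ and $\ln(1/\delta)=o(\ln M)$. Then*

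$$T^*(M,\epsilon,\delta)=(1+o(1))\,\frac{\ln M}{2\epsilon C_\lambda}.$$

**Proof:** Apply Theorem 3.1 with $\sigma(j)=\lambda^j$, and Theorem 3.2. Then let $\gamma'$ and $\gamma$ tend to zero. ■

For $\lambda=0$, the constant $C_\lambda$ is the capacity of the binary symmetric channel. As $\eta_b\to0$, it tends to $(1-\lambda)\ln2$. In every case, ignorance of the chain and of the exact noise rate costs nothing to first order in the worst-case sample size.

## 4. The minimum disagreement rule

The learner of [5] minimises disagreements on a thinned sample. We now analyse this rule on the whole sample, for an arbitrary irreducible aperiodic finite chain. Put

$$\Gamma(P)=\frac1{1-\rho}+\sum_{j\ge1}d_P(j).$$

The argument combines the Chernoff and union bounds used for independent examples [2, 12] with a standard hitting-time estimate from the Poisson equation.

**Theorem 4.1.** *For every initial distribution and all $\epsilon,\delta\in(0,1)$, if*

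$$T\ge\frac{\Gamma(P)}\epsilon\ln\frac{e|H|}\delta,$$

*then with probability at least $1-\delta$, every $h\in H$ with the fewest disagreements has $er_\pi(h)\le\epsilon$.*

Under (1) we have $d_P(j)\le\min\{1,|X|\beta e^{-\psi j}\}$. Also $1/(1-\rho)\le2/(1-2\eta_b)^2$. So, under exactly the assumptions of [5], the sample size (2) can be replaced by

$$T\ge\frac1\epsilon\Bigl(\frac2{(1-2\eta_b)^2}+\frac{1+\max\{0,\ln(|X|\beta)\}}\psi\Bigr)\ln\frac{e|H|}\delta.$$

**Proof:** Fix $h$ such that $D=\{h\ne t\}$ has $\pi(D)>\epsilon$, and let $N_n$ count the visits to $D$ at times $1,\ldots,n$. Given the instances, $E\theta^{t(x_i)y_i/2}\le\rho$. Hence $h$ does at least as well as $t$ with probability at most $E\rho^{N_T}$.

Stop the chain independently with probability $1-\rho$ at each such visit, and call the stopping time $\tau$. Then $E\rho^{N_T}=\Pr(\tau>T)$.

Let $V(x)=\sum_{j\ge1}(P^j(x,D)-\pi(D))$. Its oscillation is at most $\sum_{j\ge1}d_P(j)$, and $N_n+V(x_n)-n\pi(D)$ is a martingale. Apply optional stopping at $\min\{\tau,n\}$, use $EN_\tau=1/(1-\rho)$, and let $n\to\infty$. This gives $E\tau\le r:=\Gamma(P)/\epsilon$ from every initial state.

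Put $s_n=\sum_{j\ge n}\Pr(\tau>j)$. The Markov property gives $s_n\le r\Pr(\tau>n)$. Hence $s_{n+1}\le(1-1/r)s_n$, and $s_n\le re^{-n/r}$. With $n=T-\lfloor r\rfloor\ge0$,

$$\Pr(\tau>T)\le\frac{s_n}{\lfloor r\rfloor+1}\le e^{1-T/r}\le\frac\delta{|H|}.$$

A union bound over $h$ completes the proof. ■

On $\mathcal M_\lambda$ we have $\Gamma(P)\le\Gamma_\lambda$, where

$$\Gamma_\lambda=\frac1{1-\rho}+\frac\lambda{1-\lambda}=\frac1{(1-\lambda)E[1-\rho^K]}.\tag{12}$$

For this rule, the constant $\Gamma_\lambda$ cannot be lowered.

**Theorem 4.2.** *Fix $\lambda$, $\eta=\eta_b$ and $\gamma\in(0,1)$. For every sufficiently small $\epsilon$, there are classes of size $M$, targets and sticky chains such that, with $T=\lfloor(1-\gamma)\Gamma_\lambda\epsilon^{-1}\ln M\rfloor$, the probability that every minimiser of disagreements has error above $\epsilon$ tends to $1$ as $M\to\infty$.*

**Proof:** Let $X=\{-1,1\}^{M-1}$, and let $H$ consist of $t\equiv1$ and the coordinate functions. Under $\pi$, let the coordinates equal $-1$ independently with probability $p=\epsilon+\epsilon^2$. It suffices to show that some coordinate has fewer disagreements than $t$.

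Let $S_j$ be the sum of the labels in run $j$, and let $n$ be the number of runs completed by time $T$. The $S_j$ are independent copies of a variable $S$, and $n/T\to1-\lambda$ almost surely. For a given coordinate, let $\xi_j$ indicate that it equals $-1$ on run $j$. This coordinate beats $t$ if $\sum_{j\le n}\xi_jS_j<0$ and $\xi_{n+1}=0$.

The function $q_0(S)=\theta^{S/2}$ satisfies $Eq_0=E\rho^K$, $E[|S|q_0]<\infty$ and $E[Sq_0]=0$. Hence $E[q_0\ln q_0-q_0+1]=1-E\rho^K$. Multiply $q_0$ by a factor slightly above $1$ on $\{S<0\}$, and then truncate it at a high level. By dominated convergence and (12), this gives a bounded positive $q$ with

$$E[Sq]<0,\qquad E[q\ln q-q+1]<\frac{1+\gamma}{(1-\lambda)\Gamma_\lambda}.$$

As $p\to0$, the ratio $\mathrm{KL}(\mathrm{Ber}(pq)\|\mathrm{Ber}(p))/p$ tends to $q\ln q-q+1$, uniformly for bounded $q$. So for small $\epsilon$, the mean of this relative entropy is less than $(1+\gamma)\epsilon/((1-\lambda)\Gamma_\lambda)$.

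Change the conditional law of each $\xi_j$, $j\le n$, to $\mathrm{Ber}(pq(S_j))$. By the strong law of large numbers, two events then hold with probability tending to $1$: the sum $\sum_{j\le n}\xi_jS_j$ is negative, and the log-likelihood ratio of the new law to the old is at most $(1+\gamma)\epsilon T/\Gamma_\lambda\le(1-\gamma^2)\ln M$.

Return to the original law. For run lengths and labels in a set of probability tending to $1$, each coordinate beats $t$ with conditional probability at least $\frac12(1-p)M^{-(1-\gamma^2)}$. The $M-1$ coordinates are conditionally independent, so one of them does so with probability tending to $1$. ■

Lemma 2.1 and (12) give

$$2\ln2\le2C_\lambda\Gamma_\lambda\le2.$$

Thus, as $M\to\infty$ and then $\epsilon\to0$, minimising disagreements needs between $2\ln2\approx1.39$ and $2$ times the optimal number of examples on $\mathcal M_\lambda$, at every level of noise and dependence. The same inequality, with Theorem 3.2, shows that Theorem 4.1 is asymptotically within a factor $2$ of the best possible over all chains with a given value of $\sum_jd_P(j)$.

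## 5. Conclusions

For chains that contract by $\lambda$ in both directions of time, a channel capacity governs learning with classification noise: $\ln|H|/(2\epsilon C_\lambda)$ examples are asymptotically necessary and sufficient in the worst case. The minimum disagreement rule has the strictly larger constant $\Gamma_\lambda$.

The optimal learner is improper and is not claimed to be efficient. Our proof also gives poor values of $\epsilon_0$ and $A$, so Theorem 4.1 is the bound to use at moderate accuracy. For general mixing profiles we have proved upper bounds but not the exact constant. In particular, it remains open whether $C_\lambda$ is attainable for all reversible chains satisfying (1) with $e^{-\psi}=\lambda$ and a fixed bound on the mixing time.

## References

[1] D. Aldous and U. Vazirani. A Markovian extension of Valiant's learning model. *Information and Computation*, 117:181–186, 1995.

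[2] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.

[4] Z. Chen, Y. Liang and X. Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.

[5] V. L. R. Chinthalapati. Learning from noisy data and Markovian processes. Manuscript, University of Greenwich, 2015.

[6] U. Erez, O. Ordentlich and S. Shamai. Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining. arXiv:2401.14710, 2024.

[7] D. Gamarnik. Extension of the PAC framework to finite and countable Markov chains. *IEEE Transactions on Information Theory*, 49:338–345, 2003.

[8] C. Gentile and D. P. Helmbold. Improved lower bounds for learning from noisy examples: an information-theoretic approach. *Proceedings of COLT*, 104–115, 1998.

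[9] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing*, 27:1203–1220, 1998.

[10] D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] P. D. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

[13] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14:958–970, 2004.

[14] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[15] N. Littlestone. From on-line to batch learning. *Proceedings of COLT*, 269–284, 1989.

[16] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

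[17] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[18] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[19] V. Vovk. Aggregating strategies. *Proceedings of COLT*, 1990.

[20] J. Wolfowitz. *Coding Theorems of Information Theory*. Springer, 1961.

[21] I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
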